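# A Short Proof of the Reward Bounds for Interval Markov Chain Abstractions of Stochastic Linear Periodic Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling behaviour of a stochastic linear periodic event-triggered control (PETC) system can be assessed on a finite model. Delimpaltadakis, Laurenti and Mazo proved that an Interval Markov Chain (IMC) built from the system bounds its expected cumulative, average and multiplicative rewards over any finite horizon. They assume non-degenerate noise, Lebesgue sampling, bounded nonnegative rewards and an initial state in the compact set that is partitioned. Their proof compares two value iterations. In this work, we prove the same theorem, under the same assumptions, without value functions. The sequence of cells visited by the system, frozen upon leaving the partitioned set, has exactly the law of the IMC under one history-dependent adversary. Rewards can then be compared path by path, which gives both bounds for all three reward types at once. The underlying idea is known from the lumping of Markov chains; we turn it into a direct and complete proof of this theorem.

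## 1 Introduction

In Event-Triggered Control (ETC), a measurement is transmitted only when a condition on the state calls for it. The sampling times of a noisy plant are therefore random, and even their expected spacing is hard to compute. For stochastic linear periodic ETC (PETC), Delimpaltadakis, Laurenti and Mazo [1] address this difficulty with an Interval Markov Chain (IMC), whose states are cells of measurements and intersampling times. Their main result, [1, Theorem 4.1], says that the extreme expected rewards of the IMC enclose the expected reward of the system. Guarantees of this kind have been approached in two ways.

The first approach compares *value functions*. The proof in [1], which extends an infinite-horizon argument from [2], begins by expressing the expected rewards of both the system and the IMC through backward recursions. Two further lemmas deal with the IMC's absorbing state. An adversary is then assembled from minimizers of the system's value function over each cell, and the two recursions are compared by induction. This yields the cumulative lower bound; the upper bound needs another adversary, and multiplicative rewards need another recursion. Later guarantees for reach-avoid and temporal-logic specifications, such as those in [3], [4], also go through dynamic programming.

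The second approach, which we follow, compares *laws of processes*. Erreygers and De Bock [5] show that lumping the states of a finite, irreducible, continuous-time Markov chain with positive initial distribution produces a member of an imprecise Markov chain. They deduce bounds on marginal and limit expectations. For finite discrete-time chains, Sangalli, Quaeghebeur and Krak [6] observe that uncertainty about the state within a lump produces a mixture of lumped transition rows, and they bound stationary distributions. Closest to our setting, Meng and Liu [7, Lemma 2] state that one chain in an IMC abstraction reproduces all Linear Temporal Logic probabilities of a stopped stochastic difference equation. They work with time-varying transition matrices and with labels that are constant on cells. None of these statements covers the theorem of [1], where the state space is uncountable, the reward varies within cells, and reward keeps accruing after the system leaves the partitioned set.

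In this work, we let the adversary choose the conditional distribution of the system's next cell, given the cells visited so far. This choice is feasible because an average of numbers in an interval stays in that interval. The IMC's path is then a function of the system's path, and the theorem reduces to the monotonicity of sums and products of nonnegative numbers.

Our contributions are the following:

- We prove [1, Theorem 4.1] in full, in two short steps. The proof uses no value functions, no minimizers and no auxiliary lemmas, and it does not distinguish between reward types.
- We show that, under the same assumptions, the bounds hold for every nonnegative, monotone, measurable function of the infinite reward sequence. For the three reward types of [1], they also hold when only Markovian adversaries are allowed.

We do not claim the idea of matching laws, for which credit goes to the works above. Replacing hidden randomness by conditional probabilities given the observed history is older still: it underlies Kuhn's theorem on behaviour strategies [8] and a result of Strauch and Veinott [9]. The reduction to Markovian adversaries adapts an argument of Derman and Strauch [10]. The correspondence between system paths and IMC paths is described in [1, Section 4.1], although the proof there does not use it. None of these results is invoked in our proofs.

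## 2 Preliminaries

### 2.1 Notation

We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_{[a,b]}=\mathbb N\cap[a,b]$. The complement of $X\subseteq\mathbb R^n$ is $\overline X$, and $\mathbf 1\{\cdot\}$ is the indicator of an event. A path $\omega$ has entries $\omega(0),\omega(1),\dots$ and prefixes $\omega_{[0,i]}=\omega(0),\dots,\omega(i)$. Appending $q$ to a finite path $\sigma$ gives $\sigma q$. Spaces of infinite paths carry the product $\sigma$-algebra.

### 2.2 Path Rewards

Given a reward function $R$ with values in $[0,R_{\max}]$, a horizon $N\in\mathbb N$ and a discount $\gamma\in[0,1]$, the cumulative, average and multiplicative rewards of a path are

$$
g_{\mathrm{cum},N}(\omega)=\sum_{i=0}^N\gamma^iR(\omega(i)),\qquad
g_{\mathrm{avg},N}(\omega)=\frac1{N+1}\sum_{i=0}^NR(\omega(i)),\qquad
g_{\mathrm{mul},N}(\omega)=\prod_{i=0}^NR(\omega(i)).
$$

Each is nondecreasing in the nonnegative numbers $R(\omega(0)),\dots,R(\omega(N))$.

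### 2.3 Interval Markov Chains and Adversaries

**Definition 2.1 (IMC).** An IMC consists of a finite set $Q_{\mathrm{imc}}$ and functions $\check P,\hat P:Q_{\mathrm{imc}}\times Q_{\mathrm{imc}}\to[0,1]$ such that $\check P\le\hat P$ and $\sum_{q'}\check P(q,q')\le1\le\sum_{q'}\hat P(q,q')$ for every $q$.

A probability distribution $p$ on $Q_{\mathrm{imc}}$ is *feasible* at $q$ if $\check P(q,\cdot)\le p\le\hat P(q,\cdot)$. The set $\Gamma_q$ of these distributions is convex. It is nonempty, since some convex combination of $\check P(q,\cdot)$ and $\hat P(q,\cdot)$ sums to one.

**Definition 2.2 (Adversary).** An adversary $\pi$ assigns to each finite sequence $\sigma$ of states a distribution $\pi(\sigma)$ that is feasible at the last state of $\sigma$. The set of adversaries is $\Pi$. An adversary is *Markovian* if $\pi(\sigma)$ depends only on the length and the last state of $\sigma$.

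This is the class $\Pi$ of [1, Definition 2.2]. The law $\mathbb P^{q_0}_\pi$ of the IMC's path $\tilde\omega$ is the unique law under which $\tilde\omega(0)=q_0$ and

$$
\mathbb P^{q_0}_\pi(\tilde\omega_{[0,i+1]}=\sigma q')=\mathbb P^{q_0}_\pi(\tilde\omega_{[0,i]}=\sigma)\,\pi(\sigma)(q')\qquad\text{for all } i,\sigma,q'. \tag{1}
$$

Its expectation is denoted by $\mathrm E^{q_0}_\pi$.

## 3 Stochastic PETC: Framework and Problem Statement

The model in this section and the abstraction in Section 4.1 are those of [1].

### 3.1 The PETC System

Let $x\in\mathbb R^n$ be the latest measurement. Until the next one, the state $\zeta(t;x)$ solves

$$
d\zeta=A\zeta\,dt+BKx\,dt+B_w\,dW,\qquad \zeta(0;x)=x,
$$

where $W$ is a Wiener process. A triggering condition is checked periodically, and a measurement is forced after $\overline k\ge1$ periods.

**Assumption 1.** The pair $(A,B_w)$ is controllable, the checking period is $1$, and the triggering condition is $|\zeta(t;x)-x|_\infty>\epsilon$ for a fixed $\epsilon>0$ (Lebesgue sampling).

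The intersampling time is thus

$$
\tau(x)=\min\Big(\{\overline k\}\cup\{k\in\mathbb N:|\zeta(k;x)-x|_\infty>\epsilon\}\Big).
$$

### 3.2 The Sampling Behaviour

Let $Q=\mathbb R^n\times\mathbb N_{[0,\overline k]}$. The successive pairs $\omega(i)=(x_i,s_i)$ of measurement and intersampling time form the Markov chain on $Q$ with kernel

$$
T\big(U\times\{s\}\mid(x,k)\big)=\Pr\big(\zeta(s;x)\in U,\ \tau(x)=s\big),\qquad U\subseteq\mathbb R^n\text{ Borel}.
$$

That is, under the law $\mathbb P^{y_0}$ on $Q^{\mathbb N}$ given by the Ionescu-Tulcea theorem, $\omega(0)=y_0$ and

$$
\mathbb P^{y_0}\big(\omega(i+1)\in\cdot\mid\omega_{[0,i]}\big)=T(\cdot\mid\omega(i))\quad\text{almost surely}. \tag{2}
$$

We write $\mathrm E^{y_0}$ for the corresponding expectation. The measure $\mathbb P^{y_0}_{\mathrm Y_N}$ of [1] is the law of $\omega_{[0,N]}$.

**Remark 1.** Since $\zeta(0;x)=x$, we have $\tau(x)\ge1$. For $s\ge1$, the vector $\zeta(s;x)$ is Gaussian with covariance $\int_0^se^{At}B_wB_w^\top e^{A^\top t}dt$. This is a controllability Gramian, so it is positive definite. Hence, for any Lebesgue-null Borel set $U$, almost surely $s_i\ge1$ and $x_i\notin U$ for all $i\ge1$.

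### 3.3 Problem Statement

**Problem Statement.** Let Assumption 1 hold, let $X\subset\mathbb R^n$ be compact, and let $R:Q\to[0,R_{\max}]$ be Borel measurable. Show, directly from (1) and (2), that the IMC of [1] bounds $\mathrm E^{y_0}[g_{\star,N}(\omega)]$ from both sides, for all $y_0\in X\times\mathbb N_{[0,\overline k]}$, $N\in\mathbb N$ and $\star\in\{\mathrm{cum},\mathrm{avg},\mathrm{mul}\}$.

Measurability of $R$ is implicit in [1], where it is needed for the expectations to be defined.

## 4 The Sampling Behaviour as a Path of the IMC

### 4.1 The Abstraction

Divide $X$ into non-overlapping compact regions $\mathcal R_1,\dots,\mathcal R_m$. The states of the IMC, which we call *cells*, are the sets

$$
\mathcal R_j\times\{s\}\quad(j\in\mathbb N_{[1,m]},\ s\in\mathbb N_{[0,\overline k]}),\qquad q_{\mathrm{abs}}=\overline X\times\mathbb N_{[0,\overline k]}.
$$

**Remark 2.** Compact regions may share boundary points. By "non-overlapping" we mean that their pairwise intersections are Lebesgue-null. This holds for the hyperrectangles used in [1], and the proof there relies on it when the probabilities of the cells are summed to one. By Remark 1, almost surely each $\omega(i)$ with $i\ge1$ lies in exactly one cell.

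For cells $q,q'\neq q_{\mathrm{abs}}$, the transition bounds are required to satisfy

$$
\begin{aligned}
\check P(q,q')&\le\inf_{y\in q}T(q'\mid y), &\qquad \hat P(q,q')&\ge\sup_{y\in q}T(q'\mid y),\\
\check P(q,q_{\mathrm{abs}})&\le\sum_{s=0}^{\overline k}\inf_{y\in q}T(\overline X\times\{s\}\mid y), &\qquad \hat P(q,q_{\mathrm{abs}})&\ge\sum_{s=0}^{\overline k}\sup_{y\in q}T(\overline X\times\{s\}\mid y).
\end{aligned}\tag{3}
$$

The remaining cell is absorbing:

$$
\check P(q_{\mathrm{abs}},q')=\hat P(q_{\mathrm{abs}},q')=\mathbf 1\{q'=q_{\mathrm{abs}}\}\qquad\text{for all }q'\in Q_{\mathrm{imc}}. \tag{4}
$$

Let $\mathrm S_{\mathrm{imc}}$ be any IMC on the cells that satisfies (3)–(4). Since $T(q_{\mathrm{abs}}\mid y)=\sum_sT(\overline X\times\{s\}\mid y)$, condition (3) implies

$$
\check P(q,q')\le T(q'\mid y)\le\hat P(q,q')\qquad\text{for all }q\ne q_{\mathrm{abs}},\ y\in q,\ q'\in Q_{\mathrm{imc}}. \tag{5}
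$$

### 4.2 Reward Bounds via a Single Adversary

**Theorem 4.1** ([1, Theorem 4.1]). *Let Assumption 1 hold, let $\mathrm S_{\mathrm{imc}}$ be as in Section 4.1, and let $R:Q\to[0,R_{\max}]$ be Borel measurable. Put $D_q=q$ for $q\ne q_{\mathrm{abs}}$ and $D_{q_{\mathrm{abs}}}=\mathbb R^n\times\mathbb N_{[1,\overline k]}$. Define*

$$
\underline R(q)=\inf_{y\in D_q}R(y),\qquad\overline R(q)=\sup_{y\in D_q}R(y),
$$

*and let $\underline g_{\star,N},\overline g_{\star,N}$ be the corresponding path rewards. Then, for every $y_0\in X\times\mathbb N_{[0,\overline k]}$, every cell $q_0\ni y_0$, every $N\in\mathbb N$ and every $\star\in\{\mathrm{cum},\mathrm{avg},\mathrm{mul}\}$,*

$$
\inf_{\pi\in\Pi}\mathrm E^{q_0}_\pi[\underline g_{\star,N}(\tilde\omega)]\ \le\ \mathrm E^{y_0}[g_{\star,N}(\omega)]\ \le\ \sup_{\pi\in\Pi}\mathrm E^{q_0}_\pi[\overline g_{\star,N}(\tilde\omega)]. \tag{6}
$$

*Proof.* Write $\mathbb P=\mathbb P^{y_0}$. Define a path $z$ of cells by $z(0)=q_0$ and

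$$
z(i+1)=\begin{cases}q_{\mathrm{abs}},&\text{if }z(i)=q_{\mathrm{abs}},\\ \text{the cell containing }\omega(i+1),&\text{otherwise.}\end{cases}
$$

Ties have probability zero by Remark 2, and we break them by a fixed ordering of the cells. Thus $z_{[0,i]}$ is a measurable function of $\omega_{[0,i]}$, and $\omega(i)\in z(i)$ whenever $z(i)\ne q_{\mathrm{abs}}$.

*Step 1: $z$ has the law of the IMC under some adversary.* For a sequence $\sigma$ of $i+1$ cells ending in $q$, let $H_\sigma$ be the event $\{z_{[0,i]}=\sigma\}$. If $\mathbb P(H_\sigma)=0$, let $\pi^*(\sigma)$ be any element of $\Gamma_q$. Otherwise, set

$$
\pi^*(\sigma)(q')=\mathbb P\big(z(i+1)=q'\mid H_\sigma\big).
$$

This distribution is feasible at $q$. Indeed, if $q=q_{\mathrm{abs}}$, it is the point mass prescribed by (4). If $q\ne q_{\mathrm{abs}}$, then (2) gives

$$
\pi^*(\sigma)(q')=\mathbb P\big(\omega(i+1)\in q'\mid H_\sigma\big)=\mathrm E^{y_0}\big[\,T(q'\mid\omega(i))\ \big|\ H_\sigma\big].
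$$

This lies in $[\check P(q,q'),\hat P(q,q')]$ by (5), because $\omega(i)\in q$ on $H_\sigma$. Hence $\pi^*\in\Pi$. By construction, $\mathbb P(H_{\sigma q'})=\mathbb P(H_\sigma)\,\pi^*(\sigma)(q')$ for all $\sigma$ and $q'$. This is (1), so $z$ has law $\mathbb P^{q_0}_{\pi^*}$.

*Step 2: the rewards are ordered path by path.* Almost surely, $\omega(i)\in D_{z(i)}$ for all $i$. For $z(i)\neq q_{\mathrm{abs}}$ this was noted above. If $z(i)=q_{\mathrm{abs}}$, then $i\ge1$ because $q_0\ne q_{\mathrm{abs}}$, and so $s_i\ge1$ by Remark 1. Therefore, almost surely,

$$
0\le\underline R(z(i))\le R(\omega(i))\le\overline R(z(i))\qquad\text{for all }i. \tag{7}
$$

By monotonicity, $\underline g_{\star,N}(z)\le g_{\star,N}(\omega)\le\overline g_{\star,N}(z)$ almost surely. Taking expectations and using Step 1,

$$
\mathrm E^{q_0}_{\pi^*}[\underline g_{\star,N}(\tilde\omega)]\le\mathrm E^{y_0}[g_{\star,N}(\omega)]\le\mathrm E^{q_0}_{\pi^*}[\overline g_{\star,N}(\tilde\omega)],
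$$

which implies (6). $\square$

**Remark 3.** In [1], condition (3) and the rewards $\underline R,\overline R$ are written with minima and maxima. Our statement is the same when these are attained, and the proof does not need them to be.

The adversary $\pi^*$ serves only as a witness and never has to be computed. The two ends of (6) are evaluated on the finite model, exactly as in [1].

### 4.3 Other Rewards and Markovian Adversaries

The proof of Theorem 4.1 is complete, and the following two statements are additions to it. The first uses the fact that $\pi^*$ depends on neither the reward nor the horizon.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $F:[0,R_{\max}]^{\mathbb N}\to[0,\infty]$ be measurable, with $F(r)\le F(r')$ whenever $r_i\le r'_i$ for all $i$. Then*

$$
\inf_{\pi\in\Pi}\mathrm E^{q_0}_\pi[F(\underline R\circ\tilde\omega)]\le\mathrm E^{y_0}[F(R\circ\omega)]\le\sup_{\pi\in\Pi}\mathrm E^{q_0}_\pi[F(\overline R\circ\tilde\omega)].
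$$

*Proof.* Apply $F$ to (7), take expectations, and use Step 1. $\square$

The choice $F(r)=\sum_{i\ge0}\gamma^ir_i$ gives the infinite-horizon cumulative reward considered in [2]. Other admissible choices are the long-run average $\liminf_N\frac1{N+1}\sum_{i\le N}r_i$ and the threshold indicator $\mathbf 1\{\sum_{i\le N}r_i\ge\theta\}$.

The theorem in [1] is stated over all adversaries, but its proof works with Markovian ones. The second statement shows that nothing is lost by our use of history.

**Proposition 4.3.** *Fix an IMC, a state $q_0$, a reward $\rho:Q_{\mathrm{imc}}\to[0,R_{\max}]$ and a type $\star\in\{\mathrm{cum},\mathrm{avg},\mathrm{mul}\}$. For every adversary $\pi$, some Markovian adversary has the same expected $\star$-reward from $q_0$ at every finite horizon. In particular, the two ends of (6) are unchanged if $\Pi$ is restricted to Markovian adversaries.*

*Proof.* See Appendix 7.1. $\square$

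## 5 An Illustrative Example

Step 1 applies to any Markov chain with a finite partition satisfying (5). We illustrate it on a five-state chain, which is not a PETC system but shows why $\pi^*$ is given memory.

The chain starts at $o$ and moves to $a$ or $b$, each with probability $1/2$. From then on it alternates between $a$ and $a'$, or between $b$ and $b'$. Take the cells $q_0=\{o\}$, $q_a=\{a\}$, $q_b=\{b\}$ and $q_c=\{a',b'\}$, with the tightest intervals. The transitions from $q_c$ to $q_a$ and to $q_b$ have interval $[0,1]$, and all others are exact.

The path $z_{[0,3]}$ equals $q_0q_aq_cq_a$ or $q_0q_bq_cq_b$, each with probability $1/2$. Accordingly, at $q_c$ the adversary $\pi^*$ returns to the previous cell. No Markovian adversary has this law: if it gives both paths positive probability, it also gives positive probability to $q_0q_aq_cq_b$.

Now let $R(b)=0$ and $R=1$ elsewhere. The chain's expected multiplicative reward for $N=3$ is $1/2$. An adversary that moves to $q_a$ with probability $p$ after $q_0q_aq_c$ earns $p/2$. The IMC's bounds are therefore $0$ and $1/2$, and $\pi^*$ attains the true value. Conditioning on the current cell alone would give $p=1/2$ and the value $1/4$, which does not certify the upper bound. This is why the proof of Proposition 4.3 weights each history by its accumulated product of rewards.

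## 6 Conclusion

We have proved the reward bounds of [1] for stochastic linear PETC, under the original assumptions, by realizing the IMC's path as a function of the system's path. One conditional expectation shows that the resulting adversary is feasible, and one pathwise inequality gives all the bounds. The argument uses only the Markov property, the one-step bounds (5), and the almost-sure facts in Remarks 1 and 2. It therefore applies unchanged to other dynamics and triggering conditions with these properties.

## 7 Appendix

### 7.1 Proof of Proposition 4.3

Let $u\equiv1$ if $\star\in\{\mathrm{cum},\mathrm{avg}\}$, and let $u=\rho$ if $\star=\mathrm{mul}$. The case $u\equiv1$ of what follows is the argument of [10]. Put $w_i=\prod_{j<i}u(\tilde\omega(j))$, with $w_0=1$. For an adversary $\nu$, define

$$
a^\nu_i(q)=\mathrm E^{q_0}_\nu\big[w_i\,\mathbf 1\{\tilde\omega(i)=q\}\big],\qquad b_i^\nu=\sum_qa_i^\nu(q)\rho(q).
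$$

The expected $\star$-reward under $\nu$ is $\sum_{i\le N}\gamma^ib^\nu_i$, $\frac1{N+1}\sum_{i\le N}b^\nu_i$ or $b_N^\nu$, for $\star=\mathrm{cum},\mathrm{avg},\mathrm{mul}$ respectively. It thus suffices to find a Markovian $\mu$ with $a_i^\mu=a_i^\pi$ for all $i$.

If $a^\pi_i(q)>0$, let $\mu$ choose, at time $i$ and state $q$, the distribution

$$
\mu_{i,q}=\frac{\mathrm E^{q_0}_\pi\big[w_i\,\mathbf 1\{\tilde\omega(i)=q\}\,\pi(\tilde\omega_{[0,i]})\big]}{a^\pi_i(q)}.
$$

This is a convex combination of elements of $\Gamma_q$, so it is feasible. If $a_i^\pi(q)=0$, take any $\mu_{i,q}\in\Gamma_q$. For both $\nu=\pi$ and $\nu=\mu$ we have

$$
a^\nu_{i+1}(q')=\sum_qu(q)\,\mathrm E^{q_0}_\nu\big[w_i\,\mathbf 1\{\tilde\omega(i)=q\}\,\nu(\tilde\omega_{[0,i]})(q')\big]=\sum_qu(q)\,a^\nu_i(q)\,\mu_{i,q}(q'),
$$

where:

- the first equality follows from (1), by conditioning on $\tilde\omega_{[0,i]}$;
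- for $\nu=\mu$, the second equality holds because $\mu$ is Markovian;
- for $\nu=\pi$, it is the definition of $\mu_{i,q}$, and terms with $a_i^\pi(q)=0$ vanish on both sides.

The two sequences obey the same recursion and start from $a_0^\pi(q)=a_0^\mu(q)=\mathbf 1\{q=q_0\}$, so they coincide. The last claim of the proposition follows by taking $\rho=\underline R$ and $\rho=\overline R$. $\square$
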